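# Rényi Information Combining from the Convexity of a Power Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hirche, Guan and Tomamichel determined the optimal bounds on the Arimoto Rényi entropy at a variable node, for two independent bits with finite classical side information. Their proof transfers earlier bounds for the Hayashi entropy by means of a chain rule. We give a short, self-contained proof for all orders $0<\alpha<\infty$ and arbitrary input distributions. One reflection in a double integral reduces both bounds to the convexity or concavity of $x^{1/\alpha-2}$. This also explains why the bounds reverse at $\alpha=\frac13$ and $\alpha=\frac12$. Separately, we show that at these two orders the erasure bound is an equality for finite-dimensional quantum side information as well.

## I. Introduction

Bounds on information combining describe how much uncertainty can remain when two noisy bits are processed together. They are a standard tool for belief propagation and polar codes [1], [2]. For the Shannon entropy the extremal cases are the binary symmetric channel (BSC), by Mrs. Gerber's Lemma [3], and the binary erasure channel (BEC) [1].

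Let $(X_1,Y_1)$ and $(X_2,Y_2)$ be independent pairs, with $X_i$ binary and $Y_i$ finite. Hirche, Guan and Tomamichel [4, Theorems III.2 and III.3] found the optimal bounds on the Arimoto entropy of the variable node,
$$H^A_\alpha(X_2|X_1+X_2,Y_1Y_2),$$
in terms of the two entropies $H^A_\alpha(X_i|Y_i)$. They prove a chain rule linking the Arimoto and Hayashi entropies and show that it is compatible with combining. They then invoke the check node bounds of Hirche [5]. The analytic difficulty lies in a convexity lemma behind those bounds [5, Lemma IV.10].

In this work we prove both theorems of [4] from the definitions, including that convexity lemma. With $\beta=1/\alpha$, the fact behind them is that
$$x\mapsto x^{\beta-2}\quad\text{is convex for }\beta\in(0,2]\cup[3,\infty)\text{ and concave for }\beta\in[2,3].$$
Our proof of the lemma takes one first derivative and compares two pairs of points with the same midpoint. No second derivative or auxiliary function has to be analyzed, and the same lines cover every order, including the Shannon case. The classical theorems are known, and our contribution to them is this argument. All proofs are in the appendix.

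**Previous results:** Logarithms are natural. Let $h_\beta$ be the binary Rényi entropy, with inverse taking values in $[0,\frac12]$. Put $q\ast r=q(1-r)+r(1-q)$ and $\delta=2^{1-\beta}$. For $x,y\in[0,\log2]$ define
$$
\begin{aligned}
f^{\rm BSC}_\beta(x,y)&=h_\beta\big(h_\beta^{-1}(x)\ast h_\beta^{-1}(y)\big),\\
f^{\rm BEC}_\beta(x,y)&=\frac1{1-\beta}\log\left(\frac{(\delta-e^{(1-\beta)x})(\delta-e^{(1-\beta)y})}{1-\delta}+\delta\right).
\end{aligned}
$$
At $\beta=1$ we take limits, so $f^{\rm BEC}_1(x,y)=x+y-xy/\log2$. The following result on the Hayashi entropy, defined in (II.2), is the input to [4]. We will recover it rather than use it.

**Theorem I.1** (Hirche [5]). *Let $G_i=H^H_\beta(X_i|Y_i)$. For $\beta\in(0,2]\cup[3,\infty)$,*
$$f^{\rm BSC}_\beta(G_1,G_2)\le H^H_\beta(X_1+X_2|Y_1Y_2)\le f^{\rm BEC}_\beta(G_1,G_2).$$
*Both inequalities reverse for $\beta\in[2,3]$.*

For uniform inputs and $\alpha\le1$, the variable node bounds were obtained earlier by Alsan [6, Theorem 1], in terms of Gallager's function $E_0$ and through a convexity lemma of their own. For the Shannon entropy, short proofs of the convexity in Mrs. Gerber's Lemma are given by Cheng [7] and by Roullet and Rioul [8]. Both compute a second derivative and then study an auxiliary function. The proof in [8] uses an elasticity criterion of Rioul and Béguinot [9], who according to [8] also treat some Rényi generalizations.

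Several of our steps are borrowed. The change of measure in Lemma III.1 is the one underlying the chain rule of [4]. Passing from concavity to the two bounds by Jensen's inequality and a chord is standard [1], [5], [6], and so is expressing concavity through a ratio of derivatives [6], [8]. Symmetrizing a product of integrals is the usual device for Chebyshev's integral inequality [10]. To our knowledge, the reduction to $x^{\beta-2}$ in Lemma II.1 is new.

## II. Classical Rényi entropies

Throughout, $0<\alpha<\infty$ and $\beta=1/\alpha$, and outcomes $y$ of probability zero are discarded. The conditional entropies of Arimoto [11] and Hayashi [12] are
$$H^A_\alpha(X|Y)=\frac1{\beta-1}\log\sum_y\Big(\sum_xp(x,y)^\alpha\Big)^\beta,\tag{II.1}$$
$$H^H_\beta(X|Y)=\frac1{1-\beta}\log\sum_{x,y}p(y)\,p(x|y)^\beta.\tag{II.2}$$
Both extend continuously to the Shannon entropy at order one.

It is convenient to measure entropy on the scale
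$$\ell(H)=\frac{e^{(1-\beta)H}-\delta}{1-\delta},$$
with $\ell(H)=1-H/\log2$ at $\beta=1$. For every $\beta$, the function $\ell$ is strictly decreasing on $\mathbb R$, with $\ell(0)=1$ and $\ell(\log 2)=0$. On this scale a bit of bias $t\in[0,1]$ has the value
$$\phi(t):=\ell\Big(h_\beta\big(\tfrac{1-t}2\big)\Big)=\frac{(1+t)^\beta+(1-t)^\beta-2}{2^\beta-2},\tag{II.3}$$
again with the limit at $\beta=1$. The function $\phi$ is a continuous increasing bijection of $[0,1]$. The next lemma is a rescaled form of [5, Lemma IV.10].

**Lemma II.1** (Concavity). *For $c\in[0,1]$, the function $F_c(x)=\phi\big(c\,\phi^{-1}(x)\big)$ on $[0,1]$ is concave if $\beta\in(0,2]\cup[3,\infty)$ and convex if $\beta\in[2,3]$.*

## III. Rényi information combining bounds

Let the independent pairs $(X_i,Y_i)$ have arbitrary distributions $p_i$, with $X_i\in\{0,1\}$ and $Y_i$ finite. Addition of bits is modulo two. We abbreviate
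$$H_i=H^A_\alpha(X_i|Y_i),\qquad H^+=H^A_\alpha(X_2|X_1+X_2,Y_1Y_2).$$
Set $a_i(y)=p_i(0,y)^\alpha$ and $b_i(y)=p_i(1,y)^\alpha$. Independently for $i=1,2$, draw $y$ with probability proportional to $(a_i(y)+b_i(y))^\beta$, and let
$$T_i=\frac{|a_i(y)-b_i(y)|}{a_i(y)+b_i(y)}\in[0,1].$$
Combining multiplies these two random variables.

**Lemma III.1** (Product form). *We have $\ell(H_i)=\mathbb E\,\phi(T_i)$ and $\ell(H_1+H_2-H^+)=\mathbb E\,\phi(T_1T_2)$.*

In particular $H_i\in[0,\log2]$. The two lemmas give the theorems of [4].

**Theorem III.2** (BSC bound). *For $\alpha\in(0,\frac13]\cup[\frac12,\infty)$,*
$$H^+\le H_1+H_2-f^{\rm BSC}_{1/\alpha}(H_1,H_2).$$
*The inequality reverses for $\alpha\in[\frac13,\frac12]$, and is an equality for $\alpha\in\{\frac13,\frac12\}$. For every $\alpha$, $H_1$ and $H_2$, two binary symmetric channels with uniform inputs attain the bound.*

**Theorem III.3** (BEC bound). *For $\alpha\in(0,\frac13]\cup[\frac12,\infty)$,*
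$$H^+\ge H_1+H_2-f^{\rm BEC}_{1/\alpha}(H_1,H_2).$$
*The inequality reverses for $\alpha\in[\frac13,\frac12]$, and is an equality for $\alpha\in\{\frac13,\frac12\}$. For every $\alpha$, $H_1$ and $H_2$, two binary erasure channels with uniform inputs attain the bound.*

In [4] the argument of the logarithm in $f^{\rm BEC}$ is printed without brackets. The final $+\delta$ belongs inside it, as equality for erasure channels requires.

## IV. Quantum side information: two special orders

This section is not needed for the theorems above. For $\beta\in\{2,3\}$ we have $\phi(t)=t^2$, and the computation behind Lemma III.1 also works for operators.

Consider $\rho_{XB}=\sum_{x=0}^1|x\rangle\langle x|\otimes\rho_x$ with $B$ finite-dimensional. With $\gamma=\frac{1-\beta}{2\beta}$ and powers taken on the support, the quantum versions of (II.2) and (II.1) used in [4] are
$$\widetilde H^\downarrow_\beta(X|B)=\frac{1}{1-\beta}\log\sum_x\operatorname{Tr}(\rho_B^\gamma\rho_x\rho_B^\gamma)^\beta,\qquad \bar H^\uparrow_\alpha(X|B)=\frac1{\beta-1}\log\operatorname{Tr}(\rho_0^\alpha+\rho_1^\alpha)^\beta.$$
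For a product of two such states, let $\widetilde H_i$ and $\bar H_i$ be the individual entropies, and put
$$\widetilde H^-=\widetilde H^\downarrow_\beta(X_1+X_2|B_1B_2),\qquad \bar H^+=\bar H^\uparrow_\alpha(X_2|X_1+X_2,B_1B_2).$$

**Proposition IV.1.** *For $\beta=1/\alpha\in\{2,3\}$,*
$$\ell(\widetilde H^-)=\ell(\widetilde H_1)\,\ell(\widetilde H_2),\qquad \ell(\bar H_1+\bar H_2-\bar H^+)=\ell(\bar H_1)\,\ell(\bar H_2).$$

In other words, both BEC bounds hold with equality. The case $\beta=2$ is proved in [4] for uniform inputs. The case $\beta=3$ is conjectured there.

## V. Conclusions

The optimal classical bounds at the variable node follow from a homogeneity identity, the convexity or concavity of $x^{\beta-2}$, and Jensen's inequality. They reverse at $\beta=2$ and $\beta=3$ because this power is then affine. The quantum conjectures of [4] at other orders are not addressed by our argument.

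## References

[1] T. Richardson and R. Urbanke, *Modern Coding Theory*. Cambridge University Press, 2008.

[2] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory* 55(7), 3051–3073, 2009.

[3] A. D. Wyner and J. Ziv, "A theorem on the entropy of certain binary sequences and applications: Part I," *IEEE Trans. Inf. Theory* 19(6), 769–772, 1973.

[4] C. Hirche, X. Guan and M. Tomamichel, "Chain rules for Rényi information combining," arXiv:2305.02589, 2023.

[5] C. Hirche, "Rényi bounds on information combining," arXiv:2004.14408, 2020.

[6] M. Alsan, "Extremality properties for the basic polarization transformations," arXiv:1301.5258, 2013. See also *IEEE Trans. Inf. Theory* 60(3), 1582–1591, 2014.

[7] F. Cheng, "Generalization of Mrs. Gerber's Lemma," arXiv:1409.1668, 2014.

[8] A. Roullet and O. Rioul, "A disproof of the Jog-Anantharam conjecture on Mrs. Gerber's Lemma," arXiv:2612.21934, 2026.

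[9] O. Rioul and J. Béguinot, "The role of Mrs. Gerber's Lemma for evaluating the information leakage of secret sharing schemes," in *Information Theory, Probability and Statistical Learning: A Festschrift in Honor of Andrew Barron*. Springer, 2026 (as cited in [8]).

[10] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, 2nd ed. Cambridge University Press, 1952.

[11] S. Arimoto, "Information measures and capacity of order $\alpha$ for discrete memoryless channels," in *Topics in Information Theory*, Colloq. Math. Soc. János Bolyai 16, 41–52, 1977.

[12] M. Hayashi, "Exponential decreasing rate of leaked information in universal random privacy amplification," *IEEE Trans. Inf. Theory* 57(6), 3989–4001, 2011.

## Appendix: Proofs

Each statement is recalled briefly before its proof.

**Lemma II.1.** *$F_c$ is concave if $\beta\in(0,2]\cup[3,\infty)$ and convex if $\beta\in[2,3]$.*

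*Proof.* Since $F_0=0$ and $F_1(x)=x$, assume $0<c<1$. Let $g(x)=x^{\beta-2}$ for $x>0$. Differentiating (II.3) gives, for $0<t<1$,
$$\phi'(t)=C\int_{-t}^tg(1+u)\,du,$$
where $C=\beta(\beta-1)/(2^\beta-2)>0$, and $C=1/(2\log2)$ at $\beta=1$. Substituting $u\to ut$, the slope of $F_c$ at $x=\phi(t)$ is
$$\frac{c\,\phi'(ct)}{\phi'(t)}=\frac{c\,I(t)}{I(t)+J(t)},\qquad I(t)=\int_{|u|\le c}g(1+ut)\,du,\quad J(t)=\int_{c<|v|\le1}g(1+vt)\,dv.$$
As $F_c$ is continuous, it suffices to show that $J/I$ is nondecreasing when $g$ is convex and nonincreasing when $g$ is concave.

Fix $0<s<t<1$. On the region $|u|\le c<|v|\le1$ put
$$m=1+uvst,\qquad P=us+vt,\qquad Q=ut+vs.$$
The numbers $m\pm P=(1\pm us)(1\pm vt)$ and $m\pm Q=(1\pm ut)(1\pm vs)$ are positive. Since $g(xy)=g(x)g(y)$,
$$I(s)J(t)-I(t)J(s)=\iint\big[g(m+P)-g(m+Q)\big]\,du\,dv.$$
The reflection $(u,v)\mapsto(-u,-v)$ preserves the region and $m$, and changes the signs of $P$ and $Q$. The integral therefore equals
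$$\frac12\iint\big[g(m+P)+g(m-P)-g(m+Q)-g(m-Q)\big]\,du\,dv.$$
Moreover $|P|>|Q|$, because
$$P^2-Q^2=(v^2-u^2)(t^2-s^2)>0.$$
If $g$ is convex, then $g(m+x)+g(m-x)$ is even and convex in $x$, hence nondecreasing in $|x|$. The last integrand is then nonnegative, so $J(t)/I(t)\ge J(s)/I(s)$. If $g$ is concave, these inequalities reverse. ∎

**Lemma III.1.** *$\ell(H_i)=\mathbb E\,\phi(T_i)$ and $\ell(H_1+H_2-H^+)=\mathbb E\,\phi(T_1T_2)$.*

*Proof.* All sums are finite and continuous in $\alpha$, so we may assume $\alpha\neq1$. Let
$$k(t)=\big(\tfrac{1+t}2\big)^\beta+\big(\tfrac{1-t}2\big)^\beta=\delta+(1-\delta)\phi(t).$$
For $a,b\ge0$, not both zero, homogeneity gives
$$a^\beta+b^\beta=(a+b)^\beta\,k\Big(\frac{|a-b|}{a+b}\Big).\tag{A.1}$$
By (II.1), $N_i:=\sum_y(a_i+b_i)^\beta=e^{(\beta-1)H_i}$. Since $\sum_y(a_i^\beta+b_i^\beta)=1$, summing (A.1) over $y$ yields $1=N_i\,\mathbb E\,k(T_i)$.

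The joint distribution of $(X_1+X_2,X_2,Y_1,Y_2)$ is $p_1(z\oplus x_2,y_1)\,p_2(x_2,y_2)$. Writing out $z=0$ and $z=1$ in (II.1) gives
$$e^{(\beta-1)H^+}=\sum_{y_1,y_2}\big[(a_1a_2+b_1b_2)^\beta+(b_1a_2+a_1b_2)^\beta\big].$$
The two bases have sum $(a_1+b_1)(a_2+b_2)$ and difference $(a_1-b_1)(a_2-b_2)$. By (A.1), the right side is $N_1N_2\,\mathbb E\,k(T_1T_2)$. Thus
$$e^{(1-\beta)H_i}=\mathbb E\,k(T_i),\qquad e^{(1-\beta)(H_1+H_2-H^+)}=\mathbb E\,k(T_1T_2).$$
Subtract $\delta$ and divide by $1-\delta$. ∎

**Theorems III.2 and III.3.** *For $\beta\in(0,2]\cup[3,\infty)$,*
$$f^{\rm BSC}_\beta(H_1,H_2)\le H_1+H_2-H^+\le f^{\rm BEC}_\beta(H_1,H_2).\tag{A.2}$$
*Both inequalities reverse for $\beta\in[2,3]$. The bounds are attained by BSCs and BECs, respectively.*

*Proof.* Put $t_i=1-2h_\beta^{-1}(H_i)$, so that $\phi(t_i)=\ell(H_i)=\mathbb E\,\phi(T_i)$. Suppose $\beta\in(0,2]\cup[3,\infty)$. By Lemma II.1, $F_c$ is concave, so it lies above its chord $x\mapsto\phi(c)\,x$. Apply this and Jensen's inequality to $F_c(\phi(T_i))=\phi(cT_i)$:
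$$\phi(c)\,\phi(t_i)\le\mathbb E\,\phi(cT_i)\le\phi(ct_i)\qquad\text{for all }c\in[0,1].$$
Use this with $i=1$ and $c=T_2$, and average over the independent variable $T_2$. Then use the upper bound with $i=2$ and $c=t_1$. We obtain
$$\phi(t_1)\phi(t_2)\le\mathbb E\,\phi(T_1T_2)\le\mathbb E\,\phi(t_1T_2)\le\phi(t_1t_2).\tag{A.3}$$
By the definitions and $\frac{1-t_1}2\ast\frac{1-t_2}2=\frac{1-t_1t_2}2$, the two ends are
$$\phi(t_1)\phi(t_2)=\ell\big(f^{\rm BEC}_\beta(H_1,H_2)\big),\qquad \phi(t_1t_2)=\ell\big(f^{\rm BSC}_\beta(H_1,H_2)\big).$$
By Lemma III.1, the second term of (A.3) is $\ell(H_1+H_2-H^+)$. Since $\ell$ is strictly decreasing, (A.2) follows. For $\beta\in[2,3]$, $F_c$ is convex and every inequality reverses. For $\beta\in\{2,3\}$ both directions hold, which gives equality.

For BSCs with uniform inputs each $T_i$ is constant, so $T_i=t_i$ and the upper bound in (A.3) is attained. For BECs with uniform inputs $T_i\in\{0,1\}$, so $\phi(T_1T_2)=\phi(T_1)\phi(T_2)$ and the lower bound is attained. In both families $H_i$ varies continuously from $0$ to $\log2$ with the channel parameter, so every pair $(H_1,H_2)$ occurs. ∎

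*Remark.* Theorem I.1 also follows from (A.3). Take instead $T_i=|p_i(0|Y_i)-p_i(1|Y_i)|$, with $Y_i$ under its original distribution. Then (II.2) gives $\ell(G_i)=\mathbb E\,\phi(T_i)$ and $\ell\big(H^H_\beta(X_1+X_2|Y_1Y_2)\big)=\mathbb E\,\phi(T_1T_2)$.

**Proposition IV.1.** *For $\beta\in\{2,3\}$, both $\ell(\widetilde H^-)=\ell(\widetilde H_1)\ell(\widetilde H_2)$ and $\ell(\bar H_1+\bar H_2-\bar H^+)=\ell(\bar H_1)\ell(\bar H_2)$.*

*Proof.* For $A_0,A_1\ge0$, not both zero, put $S=A_0+A_1$, $D=A_0-A_1$ and $r=\operatorname{Tr}(S^{\beta-2}D^2)/\operatorname{Tr}S^\beta$. Expanding $(S\pm D)^\beta$ and using cyclicity of the trace gives the analogue of (A.1),
$$\operatorname{Tr}A_0^\beta+\operatorname{Tr}A_1^\beta=\big(\delta+(1-\delta)r\big)\operatorname{Tr}S^\beta.\tag{A.4}$$
Given two such pairs, define $C_z=\sum_xA^{(1)}_{z\oplus x}\otimes A^{(2)}_x$. The pair $(C_0,C_1)$ has sum $S_1\otimes S_2$ and difference $D_1\otimes D_2$, so its parameter is $r_1r_2$.

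For the first identity take $A_x=\rho_B^\gamma\rho_x\rho_B^\gamma$ for each state. Then $\operatorname{Tr}S_i^\beta=1$, and (A.4) gives $\ell(\widetilde H_i)=r_i$. The $C_z$ are the corresponding operators for $X_1+X_2$, so $\ell(\widetilde H^-)=r_1r_2$.

For the second take $A_x=\rho_x^\alpha$. Now $\operatorname{Tr}S_i^\beta=e^{(\beta-1)\bar H_i}$ and the left side of (A.4) is $1$, so $\ell(\bar H_i)=r_i$. Finally, $e^{(\beta-1)\bar H^+}=\operatorname{Tr}C_0^\beta+\operatorname{Tr}C_1^\beta$, and (A.4) gives $\ell(\bar H_1+\bar H_2-\bar H^+)=r_1r_2$. ∎
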